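# Beyond Zero Distortion: On the Dimension at Which Nearest-Neighbor Score Fields Sample Evenly

Claude

*Autonomous unpublished manuscript*

## Abstract

An idealized model of diffusion retrieval draws a Gaussian probe and moves it to the nearest relevant document. Its geometric distortion, the divergence between the uniform distribution on the relevant documents and its output distribution, has been assumed to vanish. We determine how many dimensions the document space needs for this to hold approximately on every relevance set of size at most $k$ in a corpus of $N$ documents. For each fixed tolerance, and $k$ above a constant depending on it, the answer is $\Theta(\log k\log N)$. Handling all relevance sets therefore takes $\Theta(\log^2N)$ dimensions. The lower bound holds for every placement of the documents and every nondegenerate Gaussian probe. In the same regime, giving each relevant document a fixed fraction of its share takes $\log^2k\log N$ dimensions, up to a factor $O(\log\log k)$. The factor $\log k$ in the first law is caused by the Gaussian: if the probe distribution may also be chosen, the answer becomes $\Theta(\log N)$.

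## 1. Introduction

A single query vector can select only a limited family of document sets (Weller et al., 2025). Generative retrieval offers a way around this limit, since repeated samples can land on different documents. *Beyond Embeddings* (Anonymous) compares the two paradigms through idealized targets. Its target for diffusion is a field that points from each location to the nearest relevant document, evaluated at Gaussian probes. Appendix B.4 of that paper takes the distortion of this field to be zero, because random probes should recover all the modes.

The field returns each relevant document with probability equal to the Gaussian mass of its Voronoi cell. These masses depend on the document space, and they change with the relevance set. We therefore ask: *in how many dimensions can one fixed document space make the masses nearly equal for every relevance set at once?* Our contributions, each for a fixed tolerance and sufficiently large $k\le N$, are the following:

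- **A Tight Law for Gaussian Probes:** The required dimension is $\Theta(\log k\log N)$ (Theorems A.1 and A.2). Far above this scale the distortion can be made to vanish. Far below it, every document space has a relevance set with total variation distortion close to one.

- **The Cost of Covering Every Document:** Returning every relevant document with at least a fixed fraction of its ideal probability costs a further factor of $\log k$, up to $\log\log k$ (Theorem A.3).

- **A Separation Between Probe Distributions:** A probe with two nonzero coordinates achieves KL distortion at most $4\log(10N)/d$ on all relevance sets, in every even dimension $d$. No probe distribution improves on the resulting order $\log N$ (Theorem A.4).

## 2. Related Work

**Dimension laws in retrieval** Selecting every $k$-subset with one query vector takes $\Theta(k)$ dimensions (see Alon et al., 1985; Weller et al., 2025). Bangachev et al. (2026) show that the optimal order of margin takes $\Theta(k\log(N/k))$ dimensions, and they connect that problem to restricted isometries. These results concern separating relevant documents from irrelevant ones. In our setting the relevance set is given to the field, and the difficulty is to sample evenly within it.

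**Angles and dimension reduction** For three documents, our probabilities are the normalized exterior angles of a triangle. The case $k=3$ thus belongs to the angle problems of Danzer & Grünbaum (1962) and Erdős & Füredi (1983). Bounds for nearly equidistant sets (Alon, 2009) imply that small constant distortion needs $\Omega(\log N)$ dimensions. This is also the scale at which pairwise distances can be preserved, a problem settled by Larsen & Nelson (2017) and Jain (2026). We know of no earlier bound for our problem that exceeds this order at fixed tolerance.

**Hashing and Gaussian maxima** Even sampling from every subset is min-wise independence (Broder et al., 2000). That literature measures family size or seed length (e.g., Chen et al., 2025), whereas we measure the dimension of a linear realization. Our two-coordinate probe implements the consistent hashing of Karger et al. (1997). We add a KL bound for all subsets simultaneously and a matching dimension lower bound. For Gaussian probes we use the comparison method of Berman (1964). The idea that restricted isometry forbids complete subgraphs in a graph of inner products appears in Gamarnik (2020).

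## 3. Framework for Analyzing Pointer Fields

### 3.1. Linear Indices

An *index of dimension $d$* consists of $N$ distinct points $x_i=(b_i,u_i)\in\mathbb R\times\mathbb R^d$ and a random probe $g\in\mathbb R^d$, such that the scores
$$\xi_i=b_i+\langle g,u_i\rangle$$
are almost surely distinct. For a nonempty relevance set $S$, let $p_S(i)$ be the probability that $i$ has the highest score in $S$. We then say that $i$ *wins*. The index is *Gaussian* if $g\sim\mathcal N(0,I_d)$.

This includes the nearest-neighbor field. Voronoi cells are convex, so following the field from a probe $P$ leads to the relevant document $f_i$ nearest to $P$. That document maximizes $\langle P,f_i\rangle-|f_i|^2/2$. If $P$ is any nondegenerate Gaussian, its mean and covariance can be absorbed into $b_i$ and $u_i$.

Our lower bounds hold for arbitrary offsets $b_i$. Our constructions use unit vectors with $b_i=0$, so they are ordinary nearest-neighbor fields.

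### 3.2. Measuring Distortion

Let $\pi_S$ be uniform on $S$. Define
$$\varepsilon_k=\max_{|S|\le k}\mathrm{KL}(\pi_S\|p_S),\qquad \mathrm{TV}_k=\max_{|S|\le k}\mathrm{TV}(\pi_S,p_S),\qquad \gamma_k=\min_{|S|\le k,\ i\in S}|S|\,p_S(i).$$
Thus $\varepsilon_k$ is the expected distortion of Anonymous under the worst query distribution. We call $\gamma_k$ the *coverage*.

For $\eta\in(0,1)$, an index is *$(k,\eta)$-balanced* if $\mathrm{TV}_k\le1-\eta$. In that case
$$p_S(A)\ge\eta-\frac{|S\setminus A|}{|S|}\qquad(A\subseteq S,\ |S|\le k).\tag{1}$$

### 3.3. Summarizing the Framework

Pinsker's inequality gives $\mathrm{TV}_k\le\sqrt{\varepsilon_k/2}$. The Bretagnolle–Huber inequality gives $\mathrm{TV}_k\le\sqrt{1-e^{-\varepsilon_k}}$. Also $\mathrm{TV}_k\le1-\gamma_k$. It therefore suffices to prove distortion upper bounds for $\varepsilon_k$ and lower bounds for balanced indices.

Exactly zero distortion is expensive. In a Gaussian index with $\varepsilon_3=0$, the pairs force equal offsets. A vertex of angle $\theta$ in a triangle then wins with probability $(\pi-\theta)/2\pi$, so all triangles are equilateral. The documents must form a regular simplex, and $d\ge N-1$.

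## 4. Dimension Laws for Nearest-Neighbor Diffusion

*Table 1.* Least dimension meeting each requirement, for $k_0\le k\le N$. The implied constants and $k_0$ depend only on the fixed tolerance $\epsilon>0$ or $\eta\in(0,1)$.

| Requirement | Probe | Least dimension |
|---|---|---|
| $\varepsilon_k\le\epsilon$, or $\mathrm{TV}_k\le1-\eta$ | any distribution | $\Theta(\log N)$ |
| $\varepsilon_k\le\epsilon$, or $\mathrm{TV}_k\le1-\eta$ | Gaussian | $\Theta(\log k\log N)$ |
| $\gamma_k\ge\eta$ | Gaussian | $\Omega\big(\frac{\log^2k\log N}{\log\log k}\big)$ and $O(\log^2k\log N)$ |
| $\varepsilon_k=0$ | Gaussian | $N-1$ |

**A zero–one law.** Let $k\to\infty$. If $d/(\log k\log N)\to\infty$, suitable Gaussian indices have $\varepsilon_k\to0$. If this ratio tends to zero, every sequence of Gaussian indices has $\mathrm{TV}_k\to1$ and $\varepsilon_k\to\infty$.

**Where the extra logarithm comes from.** The intuition is as follows. A large corpus contains a cluster whose squared radius is smaller than its own by a fraction of order $(\log N)/d$. The best of $k$ nearly independent scores is about $\sqrt{2\log k}$ times the radius, and it fluctuates by only $1/\sqrt{\log k}$ times the radius. The cluster therefore almost never wins once $\log k\log N/d$ is large.

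An arbitrary document space need not contain nearly independent scores, and it may have structure at many scales. The proof handles both difficulties by passing to an extremal subset.

## 5. The Framework in Practice

### 5.1. Discussion

**Pairwise diagnostics can miss the failure.** In $O(\log N)$ dimensions, all document distances can be made equal to within any fixed relative error. With a Gaussian probe, every such space still has $\mathrm{TV}_k\to1$ as $k\to\infty$.

**The probe is a design choice.** For $N=10^9$ and $d=768$, Theorem A.4 gives a document space and a probe with KL distortion below $0.12$ on every relevance set.

### 5.2. Limitations and Future Work

**Scope.** The results concern the zero-noise nearest-neighbor field. A reverse diffusion with exact scores at all noise levels and exact initialization samples $\pi_S$ in any dimension. Our lower bounds are worst-case over relevance sets and have large constants, so they do not predict the behavior of a particular encoder on a benchmark.

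**Open cases.** We do not determine the optimal dependence on the tolerance, or the cost of coverage for non-Gaussian probes. Removing the $\log\log k$ from the lower bound in Theorem A.3 would also improve Alon's bound for nearly orthogonal vectors at coherence of order $1/\log k$.

## 6. Conclusion

Randomness alone does not remove distortion from a nearest-neighbor field. At fixed tolerance, even sampling from all relevance sets takes $\Theta(\log^2N)$ dimensions with a Gaussian probe and $\Theta(\log N)$ with the best probe.

## Impact Statement

This work is theoretical. It identifies one way in which a randomized retriever can systematically underexpose relevant documents.

## A. Proofs

### A.1. Conventions and Three Lemmas

Logarithms are natural. Limits refer to sequences of instances, and $O_P,o_P$ denote bounds in probability.

Let $\Psi$ be the standard normal upper tail. For $a\ge0$ we have $\Psi(a)\le\frac12e^{-a^2/2}$, and the hazard rate $-\Psi'(a)/\Psi(a)$ lies in $[a,a+1]$. Hence
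$$e^{-(a'-a)(a'+1)}\le\Psi(a')/\Psi(a)\le e^{-(a'-a)a}\qquad(0\le a\le a').\tag{2}$$
Given $m$, define $\beta$ by $m\Psi(\beta)=1$. Then $\beta^2\sim2\log m$ and $m\Psi(\beta+t/\beta)\to e^{-t}$.

We identify documents with their points $x=(b,u)$ and write $\xi_x=b+\langle g,u\rangle$. This is linear in $x$, so translating or rescaling all points preserves the winners. For Gaussian probes, $\mathbb E\xi_x^2=|x|^2$.

Let $r(Y)$ be the radius of the smallest ball containing $Y$. We use two facts about subsets of the unit ball.

- **(B1)** For a unit vector $w$ and $0<y\le1$, each of the sets $\{\langle x,w\rangle\ge y\}$ and $\{|x|^2\le1-y^2\}$ has $r^2\le1-y^2$. Use the centers $yw$ and $0$.
- **(B2)** The center $z$ of the smallest ball containing a finite set $A$ satisfies $|z|^2\le1-r(A)^2$. Indeed, $z$ is a convex combination of points of $A$ at distance $r(A)$ from $z$, and the same combination of their squared norms equals $|z|^2+r(A)^2$.

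**Lemma 1** (Weak dependence). *Let $m\to\infty$, and let $\zeta_1,\dots,\zeta_m$ be jointly Gaussian standard normals whose correlations satisfy*
$$\max_{i\ne j}|\rho_{ij}|\to0,\qquad m^{-2}\sum_{i\ne j}\big(m^{4|\rho_{ij}|}-1\big)\to0.\tag{3}$$
*Then $\mathbb P(\max_i\zeta_i\le\beta+t/\beta)\to\exp(-e^{-t})$. If $|A|/m\to\alpha$, the maximizer lies in $A$ with probability tending to $\alpha$.*

**Proof** The normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1) gives
$$\Big|\mathbb P(\zeta_i\le a_i\ \forall i)-\prod_i(1-\Psi(a_i))\Big|\le\frac1{2\pi}\sum_{i<j}\frac{|\rho_{ij}|}{\sqrt{1-\rho_{ij}^2}}\exp\Big(-\frac{a_i^2+a_j^2}{2(1+|\rho_{ij}|)}\Big).$$
Fix $s,s'>0$. Take $m\Psi(a_i)=s$ on $A$ and $m\Psi(a_i)=s'$ off $A$. For large $m$, we have $a_i^2\le2\log m$ and $e^{-a_i^2/2}=O(\sqrt{\log m}/m)$. Each summand is then $O(m^{-2}\,|\rho_{ij}|\log m\cdot m^{2|\rho_{ij}|})$, so the sum tends to zero by (3).

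The product tends to $e^{-\alpha s-(1-\alpha)s'}$. Thus $m\Psi(\max_A\zeta)$ and $m\Psi(\max_{A^c}\zeta)$ converge jointly to independent exponentials of rates $\alpha$ and $1-\alpha$, where rate zero means $+\infty$. Both claims follow. ∎

**Lemma 2** (No long chains). *For each $\eta$ there are $K$ and $\theta>0$ with the following property. A $(k,\eta)$-balanced index with $k\ge K$, with any probe, contains no distinct documents $z,y_1,\dots,y_{K-1}$ such that*
$$\mathbb P(\xi_z<\xi_{y_i}<\xi_{y_j})\le\theta\quad\text{for all }i<j.$$

**Proof** Put $m=\lceil4/\eta\rceil$, $K=m^m$ and $\theta=K^{-2}$. Suppose such documents exist, and let $S_a=\{z,y_1,\dots,y_{m^a-1}\}$ for $0\le a\le m$. For $a\ge1$, let $E_a$ be the event that the winner of $S_a$ lies outside $S_{a-1}$. By (1), $\mathbb P(E_a)\ge3/m$.

If $a<b$ and both $E_a$ and $E_b$ occur, then $\xi_z<\xi_{y_i}<\xi_{y_j}$ for some $y_i\in S_a\setminus S_{a-1}$ and $y_j\in S_b\setminus S_{b-1}$. So $\sum_{a<b}\mathbb P(E_a\cap E_b)\le K^2\theta=1$. Bonferroni's inequality gives $\mathbb P(\bigcup_aE_a)\ge3-1$, a contradiction. ∎

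Call a finite set $Y$ with $r(Y)>0$ *$(\kappa,n)$-stable* if every $Y'\subseteq Y$ with $|Y'|=e^{-t}|Y|$ and $t\le\frac1{10}\log n$ satisfies $r(Y')^2\ge(1-\kappa t)\,r(Y)^2$.

**Lemma 3** (Stable sets contain nearly independent scores). *Let $g$ be Gaussian. Let $Y$ be $(\kappa,n)$-stable, with the unit ball as its smallest enclosing ball. Suppose that $m\to\infty$, $\log m=o(\log n)$ and $\kappa\log^2m\to0$. Then there are sets $B\subseteq Y$ of size $m$ with*
$$\mathbb P\big(\max\nolimits_{x\in B}\xi_x\le\beta+t/\beta\big)\to\exp(-e^{-t})\quad\text{for every }t.$$

**Proof** 1. **Trim the set**: By stability, each set in (B1) contains at most a fraction $e^{-y^2/\kappa}+n^{-1/10}$ of $Y$. Hence the set $Y^\circ$ of points with $|b|\le2\sqrt\kappa$ and $|x|^2\ge1-4\kappa$ contains at least half of $Y$. On $Y^\circ$ we have $|u|^2\ge1-8\kappa$.

2. **Sample**: Draw $x_1,\dots,x_m$ independently and uniformly from $Y^\circ$. For $i\ne j$,
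$$\mathbb P(|\langle x_i,x_j\rangle|\ge y)\le4e^{-y^2/\kappa}+4n^{-1/10}.$$
Put $y_1=\sqrt{3\kappa\log m}$, which tends to zero. With probability $1-o(1)$, all these inner products have absolute value below $y_1$. In particular, the points are distinct. For $y\le y_1$ the displayed bound is at most $8e^{-y^2/\kappa}$, because $n^{-1/10}\le m^{-3}$.

3. **Compare**: The variables $\zeta_i=\langle g,u_i\rangle/|u_i|$ have correlations $|\rho_{ij}|\le2|\langle x_i,x_j\rangle|+8\kappa$. Since $\sqrt\kappa\log m\to0$, Step 2 gives
$$\mathbb E\big[(m^{4|\rho_{ij}|}-1)\,\mathbf 1\{|\langle x_i,x_j\rangle|\le y_1\}\big]\to0.$$
By Markov's inequality, some realizations satisfy (3). For these,
$$|\max_i\xi_{x_i}-\max_i\zeta_i|\le2\sqrt\kappa+8\kappa\max_i|\zeta_i|=o_P(1/\beta).$$
Apply Lemma 1. ∎

### A.2. Upper and Lower Bounds for Gaussian Probes

#### A.2.1. RESTRICTED ISOMETRY OF LOGARITHMIC ORDER SUFFICES

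**Theorem A.1.** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds for $3\le k\le N$. Suppose unit vectors $u_1,\dots,u_N$ satisfy*
$$(1-\delta)|v|^2\le\Big|\sum_iv_iu_i\Big|^2\le(1+\delta)|v|^2$$
*for all $v$ with at most $2\lceil\log k\rceil$ nonzero entries. Then their Gaussian index, with zero offsets, has $\varepsilon_k\le\epsilon$. Such vectors exist whenever $d\ge C_\epsilon\log k\log N$.*

**Interpretation** Near-orthonormality of all sets of about $2\log k$ documents controls the winner among $k$ documents.

**Proof** Independent entries $\pm d^{-1/2}$ give the stated property with positive probability (Baraniuk et al., 2008). It remains to consider a sequence with $\delta\to0$ and sets $S$ of size $m\le k$, and to show that $\mathrm{KL}(\pi_S\|p_S)\to0$. Write $\rho_{ij}=\langle u_i,u_j\rangle$. By polarization,
$$\Big|\sum_{i\in I,\,j\in J}\rho_{ij}\Big|\le\delta q\qquad\text{for disjoint }I,J\text{ with }|I|=|J|=q\le\lceil\log k\rceil.\tag{4}$$
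In particular, $|\rho_{ij}|\le\delta$ for $i\ne j$. If $m$ is bounded, the Gram matrix of $S$ tends to the identity and the claim follows. Passing to subsequences, we may assume $m\to\infty$.

1. **Few pairs are strongly correlated**: Let $q\le\lceil\log m\rceil$. By (4), the graph on $S$ of pairs with $\rho_{ij}>\delta/q$ contains no $K_{q,q}$. The same holds for pairs with $\rho_{ij}<-\delta/q$.

A $K_{q,q}$-free graph on $m$ vertices has at most $\frac12(q-1)^{1/q}m^{2-1/q}+\frac12(q-1)m$ edges (Kővári et al., 1954). So at most $6m^{2-1/q}$ ordered pairs $i\ne j$ have $|\rho_{ij}|>\delta/q$.

Let $W_{ij}=|\rho_{ij}|(\log m)/\delta$, which is at most $\log m$. For $1\le w\le\log m$, take $q=\lceil(\log m)/w\rceil$. Then at most $6e^{-w/2}m^2$ ordered pairs have $W_{ij}>w$. Since $m^{4|\rho_{ij}|}=e^{4\delta W_{ij}}$, condition (3) holds.

2. **Total variation**: Apply Lemma 1 to $A=\{i:p_S(i)>1/m\}$, along subsequences where $|A|/m$ converges. This gives $\mathrm{TV}(\pi_S,p_S)\to0$.

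3. **Small probabilities**: Fix $i$. Put $M_i=\sum_{j\ne i}m^{4|\rho_{ij}|}$ and choose $a$ with $\Psi(a)=1/(2M_i)$. Then $a^2\le2(1+4\delta)\log m$, so eventually $a(a+1)\le4\log m$. Given $\xi_i=a'\ge a$, the probability that $\xi_j>\xi_i$ is
$$\Psi\Big(a'\sqrt{\tfrac{1-\rho_{ij}}{1+\rho_{ij}}}\Big)\le\Psi\big(a(1-|\rho_{ij}|)\big)\le\Psi(a)\,m^{4|\rho_{ij}|},$$
by (2). These bounds sum to $1/2$ over $j$. Therefore $p_S(i)\ge1/(4M_i)$.

4. **KL divergence**: Let $I$ be uniform on $S$ and put $Z=1/(m\,p_S(I))$. Step 2 gives $Z\to1$ in probability. Steps 1 and 3 give $\mathbb EZ=O(1)$. Hence $(\log Z)^+$ is uniformly integrable, and $\mathrm{KL}(\pi_S\|p_S)=\mathbb E\log Z\to0$. ∎

#### A.2.2. NO DOCUMENT SPACE DOES BETTER

**Theorem A.2.** *For every $\eta\in(0,1)$ there are positive constants $k_0,c,C$ such that every $(k,\eta)$-balanced Gaussian index with $k_0\le k\le N$ has the following properties.*

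*(a) It contains a set $Y$ with $|Y|\ge N^c$ such that every $A\subseteq Y$ with $|A|\ge|Y|^{1/2}$ satisfies $r(A)^2\ge(1-C/\log k)\,r(Y)^2$.*

*(b) Its dimension satisfies $d\ge c\log k\log N$.*

**Interpretation** Part (a) holds in every dimension. It says that even sampling forces a large part of the corpus to have no appreciable clusters. Part (b) follows because such clusters are unavoidable in low dimension.

**Proof** Constants depend only on $\eta$ and may be adjusted between steps.

1. **Reduce to one scale**: Take $K,\theta$ from Lemma 2. Let $Y_0$ be the corpus. Let $Y_{j+1}$ have least radius among the subsets of $Y_j$ of size $\lceil|Y_j|^{1/4}\rceil$, and write $r_j=r(Y_j)>0$. We claim that, for a large constant $R$, some $j\le2K$ has $r_{j+1}\ge r_j/R$.

Suppose not, and choose $z\in Y_{2K+1}$. By minimality, fewer than $|Y_{2j+1}|$ points of $Y_{2j}$ lie at distance less than $r_{2j+1}$ from $z$. So for $1\le j<K$ we can choose $y_j\in Y_{2j}$ with
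$$r_{2j+1}\le|y_j-z|\le2r_{2j}.$$
Then $|y_j-z|\le(2/R)|y_i-z|$ for $i<j$.

A Gaussian variable $\xi$ with $\mathbb E\xi^2=1$ satisfies $\mathbb P(|\xi|\le t)=O(t)$. Indeed, either its variance is at least $1/4$ or its mean is at least $\sqrt3/2$ in absolute value, and in both cases its density on $[-\frac12,\frac12]$ is uniformly bounded. With $t=R^{-1/2}|y_i-z|$, this fact and Markov's inequality give
$$\mathbb P(\xi_z<\xi_{y_i}<\xi_{y_j})\le\mathbb P(|\xi_{y_i-z}|\le t)+\mathbb P(|\xi_{y_j-z}|\ge t)\le O(R^{-1/2})+4/R.$$
For large $R$ this contradicts Lemma 2.

We obtain a set $V$ of size $n\ge N^c$ in which every subset of size at least $n^{1/4}$ has radius at least $r(V)/R$.

2. **Measure clustering**: Call $Y\subseteq V$ *admissible* if $|Y|\ge n^{1/2}$. For such $Y$, define
$$H(Y)=\log\frac{r(Y)^2}{\min\{r(A)^2:A\subseteq Y,\ |A|\ge n^{1/4}\}}\in[0,2\log R].$$
Let $h$ be the least value of $H$. Part (a) follows once we show that $h\log k$ is bounded for large $k$. Suppose instead that $k\to\infty$ and $h\log k\to\infty$ along a sequence of balanced indices. Since $\log n\ge c\log k$, we also have $T:=\frac14h\log n\to\infty$.

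3. **Choose a stable subset**: Let $Y$ be an admissible set maximizing $\log|Y|+T/H(Y)$, and write $H=H(Y)$. Comparison with $V$ gives $|Y|\ge n^{3/4}$.

Let $Y'\subseteq Y$ have size $e^{-t}|Y|$, with $t\le\frac1{10}\log n$. Then $Y'$ is admissible, so $T/H(Y')\le T/H+t$. Consequently
$$H-\frac{tH^2}{T}\le H(Y')\le H+\log\frac{r(Y')^2}{r(Y)^2},$$
where the second inequality follows from the definition of $H$. Thus $Y$ is $(\kappa,n)$-stable with $\kappa=H^2/T$. Normalize its smallest enclosing ball to be the unit ball.

4. **Find a group that scores high**: Put $\Lambda=\min(T,h\log k)^{1/4}$ and $m=\lceil e^{\Lambda/H}\rceil$. Since $h\le H\le2\log R$, we have
$$m\to\infty,\qquad\log m=o(\log k),\qquad\kappa\log^2m\sim\Lambda^2/T\to0,\qquad H\beta^2\sim2\Lambda\to\infty.$$
Lemma 3 gives $B\subseteq Y$ of size $m$ with $\max_B\xi=\beta+O_P(1/\beta)$.

5. **Find a larger group that scores lower**: By the definition of $H$, some $A^*\subseteq Y$ with $|A^*|\ge n^{1/4}$ has radius $e^{-H/2}$. By (B2), its center $z$ has $|z|^2\le H$, so $\xi_z=O_P(\sqrt H)$. Put $M=\lceil2/\eta\rceil$, and choose $A\subseteq A^*\setminus B$ of size $Mm$.

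For $x\in A$, write $x-z=(b,u)$. Then, for a standard normal $\zeta_x$,
$$\xi_{x-z}=b+|u|\zeta_x\le e^{-H/2}\sqrt{1+(\zeta_x^+)^2}.$$
A union bound and (2) give $\mathbb P(\max_A\zeta_x>\beta+t/\beta)\le Me^{-t}$ for $t\ge0$. Hence
$$\max\nolimits_A\xi\le e^{-H/2}\beta+O_P\big(\sqrt H+1/\beta\big).$$

6. **Contradict balance**: The gap $(1-e^{-H/2})\beta$ is at least $H\beta/(2R)$. Since $H\beta^2\to\infty$, it dominates both $\sqrt H$ and $1/\beta$. Thus $p_{A\cup B}(A)\to0$. But eventually $|A\cup B|\le k$, and (1) gives $p_{A\cup B}(A)\ge\eta/2$. This proves (a).

7. **Clusters exist in low dimension**: Put the set $Y$ from (a) in $\mathbb R^D$, where $D=\max(d+1,\lceil\log N\rceil)$, and normalize its smallest enclosing ball to be the unit ball. Let $a^2=\frac12\log|Y|$, so that $1\le a^2\le D$. Let $w\sim\mathcal N(0,I_D)$.

Fix $x\in Y$, with direction $\hat x$ (arbitrary if $x=0$). Conditional on $\langle w,\hat x\rangle\ge a$, the mean of $|w|^2$ is at most $D+a^2+a\le3D$. So with probability at least $\Psi(a)/2$, we have both $\langle w,\hat x\rangle\ge a$ and $|w|^2\le6D$. On this event, with $\sigma=a/(6D)$,
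$$|x-\sigma w|^2\le|x|^2-2\sigma a|x|+6\sigma^2D\le1-\frac{a^2}{6D}.$$
By averaging, some ball of this squared radius contains at least $\Psi(a)|Y|/2$ points of $Y$. For large $k_0$ this is at least $|Y|^{1/2}$.

Part (a) now gives $a^2/(6D)\le C/\log k$, so $D=\Omega(\log k\log N)$. For large $k_0$ this forces $D=d+1$, which proves (b). ∎

### A.3. Covering Every Relevant Document

**Theorem A.3.** *For every $\eta\in(0,1)$ there are positive constants $k_0,c,C$ such that, for $k_0\le k\le N$, the least dimension $d^*$ of a Gaussian index with $\gamma_k\ge\eta$ satisfies*
$$c\,\frac{\log^2k\,\log N}{\log\log k}\le d^*\le C\log^2k\,\log N.$$

**Interpretation** One document can be hidden by many competitors, each only slightly correlated with it. Preventing this requires correlations of order at most $1/\log k$.

**Proof** 1. **Upper bound**: Let $\delta$ be a small constant and put $\mu=\delta/\log k$. By Hoeffding's inequality, random sign vectors give $N$ unit vectors in dimension $O(\mu^{-2}\log N)$ with all $|\langle u_i,u_j\rangle|\le\mu$. Use zero offsets.

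Let $i\in S$ and $2\le m=|S|\le k$. The differences $\xi_j-\xi_i$ have pairwise correlations at least $(1-3\mu)/(2+2\mu)\ge\frac12-2\mu$. By Slepian's inequality (1962), the probability that they are all negative is at least its value when all correlations equal $\frac12-2\mu$. That is,
$$p_S(i)\ge\mathbb E\,\Psi(sM),\qquad s=\sqrt{\tfrac{1+4\mu}{1-4\mu}},$$
where $M$ is the maximum of $m-1$ independent standard normals.

We have $\mathbb E\Psi(M)=1/m$. Values $M>\sqrt{2\log(k/\delta)}$ contribute at most $\delta/k$ to this mean. For all other values, (2) gives $\Psi(sM)\ge e^{-O(\mu\log(k/\delta))}\Psi(M)$; for $M\le0$ no factor is lost. Thus $m\,p_S(i)\ge(1-\delta)e^{-O(\delta\log(1/\delta))}$, which exceeds $\eta$ for small $\delta$.

2. **Set up the lower bound**: Suppose that $k\to\infty$, $\gamma_k\ge\eta$ and $d=o(\log^2k\log N/\log\log k)$. By padding, assume $d\ge\log N$.

Take $Y$ and $C$ from Theorem A.2(a). Normalize the smallest enclosing ball of $Y$ to be the unit ball, and put $n=|Y|$ and $H=2C/\log k$. Every subset of $Y$ with $r^2\le1-H$ has fewer than $\sqrt n$ points. By (B1), the set $Y^\circ$ of points with $|b|\le\sqrt H$ and $|x|^2\ge1-H$ has at least $n/2$ elements. On it, $|u|^2\ge1-2H$.

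3. **Find a document with many correlated competitors**: Let $\rho$ be the inner product of $u/|u|$ and $u'/|u'|$ for two independent uniform points of $Y^\circ$. Put
$$\ell=\Big\lfloor\frac{\log n}{16\log\log k}\Big\rfloor,\qquad\mu=\frac12\sqrt{\frac{\ell}{2ed}}.$$
Then $\ell\le d$, $\mu\log k\to\infty$ and $4^\ell\mu\to\infty$. The bound of Welch (1974) gives
$$\mathbb E\rho^{2\ell}\ge\binom{d+\ell-1}{\ell}^{-1}\ge(2\mu)^{2\ell}.$$
Also $\mathbb E\rho^{2\ell-1}\ge0$, since it is the squared norm of a mean tensor power. Therefore
$$\mathbb E(\rho^+)^{2\ell-1}\ge\tfrac12\mathbb E|\rho|^{2\ell-1}\ge\tfrac12(2\mu)^{2\ell}\ge2\mu^{2\ell-1}.$$
It follows that $\mathbb P(\rho>\mu)\ge\mu^{2\ell-1}\ge(\log k)^{-2\ell}\ge n^{-1/8}$.

Hence some $x_0=(b_0,u_0)\in Y^\circ$ has correlation above $\mu$ with at least $n^{7/8}/2$ points. Write $\alpha_x=\langle u,u_0\rangle/|u_0|$ for $x=(b,u)$. By (B1), fewer than $\sqrt n$ points have $\alpha_x\ge\sqrt H$. Discarding them leaves a set $Z$ with
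$$|Z|\ge n^{3/4},\qquad x_0\notin Z,\qquad\mu/2\le\alpha_x\le\sqrt H\quad(x\in Z).$$
In particular, $\mu\to0$.

4. **Select nearly independent competitors**: Put $\kappa=16H/\log n=O(1/\log^2k)$. Among subsets of $Z$ of size at least $\sqrt n$, choose $Z'$ maximizing $\log|Z'|-\kappa^{-1}\log r(Z')^2$. All these subsets have $\log r^2\in[-2H,0]$, so $|Z'|\ge n^{5/8}$. Maximality then shows that $Z'$ is $(\kappa,n)$-stable.

Let $m=\lceil\exp\sqrt{(\log k)/\mu}\,\rceil$. Then $m\to\infty$, $\log m=o(\log k)$, $H\beta^2\to0$ and $\mu\beta^2\to\infty$. Apply Lemma 3 to a normalized copy of $Z'$, obtaining $B\subseteq Z'$ of size $m$.

The radius of $Z'$ lies in $[1-H,1]$, and its center has norm at most $\sqrt H$ by (B2). Undoing the normalization therefore changes the maximum score by $O_P(H\beta+\sqrt H)=o_P(1/\beta)$.

Put $\zeta=\langle g,u_0\rangle/|u_0|$ and $M=\max_{x\in B}(\xi_x-\alpha_x\zeta)$. Then $M$ is independent of $\zeta$, and $|M-\max_B\xi|\le\sqrt H|\zeta|=o_P(1/\beta)$. So $F(y)=\mathbb P(M\le y)$ satisfies $F(\beta+t/\beta)\to\exp(-e^{-t})$.

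5. **Extend to the lower tail**: The variable $M$ is a convex function of a Gaussian vector, so $F$ is log-concave (Prékopa, 1973). Moreover,
$$\log F(\beta)-\log F(\beta-2/\beta)\to e^2-1>6.$$
Eventually, therefore, $F(y)\le e^{6+3\beta(y-\beta)}$ for all $y$. For $y\le\beta-2/\beta$ this follows from concavity, and for larger $y$ the right side is at least one.

6. **The document is hidden**: If $x_0$ wins in $S=B\cup\{x_0\}$, then $M\le\sqrt H+(1-\mu/2)\zeta^+$. Put $a=\beta/(1-\mu/2)$. Eventually $3\beta(1-\mu/2)\ge2a$ and $3\beta\sqrt H\le1$, so
$$p_S(x_0)\le e^7\,\mathbb E\min\{1,e^{2a(\zeta^+-a)}\}\le e^7\big(2\Psi(a)+e^{-2a^2}\big)\le3e^7\Psi(a).$$
Here we used $\mathbb E[e^{2a\zeta-2a^2};\,\zeta\le a]=\Psi(a)$. By (2), $\Psi(a)\le m^{-1}e^{-\mu\beta^2/2}=o(1/m)$. This contradicts $\gamma_k\ge\eta$. ∎

### A.4. Impact of the Probe Distribution

**Theorem A.4.** *(a) For every $N$ and every even $d\ge2$, there are $N$ unit vectors in $\mathbb R^d$ and a probe with two nonzero coordinates such that $\varepsilon_N\le4\log(10N)/d$.*

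*(b) For every $\eta\in(0,1)$ there are $k_0,c>0$ such that every $(k,\eta)$-balanced index with $k_0\le k\le N$, with any probe, has $d\ge c\log N$.*

**Interpretation** The probe looks at one random circle at a time. Each circle samples unevenly, but logarithmically many circles average out the errors on all subsets together.

**Proof** 1. **Construction**: Write $d=2q$. Choose independent uniform angles $\theta_{i\ell}$, and set
$$u_i=q^{-1/2}(\cos\theta_{i\ell},\sin\theta_{i\ell})_{\ell\le q},\qquad b_i=0.$$
The probe selects a uniform block $\ell$, is standard Gaussian in that block, and is zero elsewhere. The winner is the relevant document nearest to a uniform angle on circle $\ell$.

Hence $p_S=\frac12(p^++p^-)$. Here $p^\pm(i)$ is the average over the circles of the normalized gap from $i$ to the next point of $S$, in the clockwise or counterclockwise direction.

2. **One relevance set**: Let $|S|=m$. On each circle, the vector of clockwise gaps is uniform on the simplex. Represent it as $(E_{\ell i}/\sum_jE_{\ell j})_{i\in S}$, with independent unit exponentials $E_{\ell i}$. The sums $\sum_jE_{\ell j}$ have mean $m$ and are independent of the gaps. So the independent variables $G_i=q^{-1}\sum_\ell E_{\ell i}$ satisfy $\mathbb E[G_i\mid\text{gaps}]=m\,p^+(i)$.

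Let $\psi(y)=y-1-\log y$, so that $m\,\mathrm{KL}(\pi_S\|p^+)=\sum_i\psi(m\,p^+(i))$. Chernoff's bound gives $\mathbb P(\psi(G_i)\ge t)\le2e^{-qt}$, and hence $\mathbb Ee^{q\psi(G_i)/2}\le3$. Conditional Jensen's inequality now yields
$$\mathbb E\exp\Big(\frac{qm}2\,\mathrm{KL}(\pi_S\|p^+)\Big)\le3^m.$$
Thus $\mathrm{KL}(\pi_S\|p^+)$ exceeds $2\log(10N)/q$ with probability at most $(0.3/N)^m$. The same holds for $p^-$.

3. **All relevance sets**: The total failure probability is at most
$$2\sum_{m\ge1}\binom Nm(0.3/N)^m\le2(e^{0.3}-1)<1.$$
Convexity of KL in its second argument proves (a).

4. **Lower bound**: Take $K,\theta$ from Lemma 2. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By Haussler (1995), under any probability measure, a family of halfspaces with pairwise symmetric differences of measure at least $\theta/2$ has size at most $Q=e(d+2)(4e/\theta)^{d+1}$. Every finite family therefore splits into at most $Q$ classes, within each of which symmetric differences have measure at most $\theta$.

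Let $X_1$ be the corpus. Given $X_i$, choose $y_i\in X_i$. Split the other documents $y\in X_i$ into classes according to the halfspaces $\{g:\xi_y>\xi_{y_i}\}$, and let $X_{i+1}$ be a largest class.

If $N\ge(2Q)^K$, this produces $y_1,\dots,y_{K-1}$ and a further document $z\in X_K$. For $i<j$, both $y_j$ and $z$ lie in $X_{i+1}$, so $\mathbb P(\xi_z<\xi_{y_i}<\xi_{y_j})\le\theta$. This contradicts Lemma 2. Hence $\log N\le K\log(2Q)=O_\eta(d+1)$, which proves (b). ∎
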